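# Regularizing One Player Suffices for Last-Iterate Convergence of CFR⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. proved that CFR⁺ has parameter-free last-iterate convergence in two-player zero-sum extensive-form games (EFGs) in which both players are regularized and every action has a positive minimum probability. The equilibrium of such a game is generally biased, so solving the original EFG takes an infinite sequence of them. We prove that regularizing one player is enough. From any initial regrets, with simultaneous or alternating updates and with or without perturbation, CFR⁺ converges to a single Nash equilibrium (NE), although the game is no longer strongly monotone. For regularization weight $\mu$, the squared errors of the regularized player sum to $\tilde O(\mathrm{poly}(\text{game size})/\mu^2)$. The power of $\mu$ is optimal for simultaneous updates.

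Since small one-sided regularization introduces no bias, one run of CFR⁺ with a fixed weight and a fixed reference converges to an exact minimax strategy of the original EFG. We also give a test that finds a suitable weight after finitely many halvings. This yields an algorithm with nothing to tune whose last iterate converges to an exact NE. For large initial regrets, we prove a linear rate under a condition that holds in all normal-form games and all perturbed EFGs.

## 1 Introduction

Extensive-form games (EFGs) describe sequential interaction with hidden information, as in poker and security problems. In the two-player zero-sum case, solving the game means finding a Nash equilibrium (NE). The standard tools are Counterfactual Regret Minimization (CFR) [Zinkevich et al., 2007] and its variant CFR⁺ [Tammelin, 2014], which runs Regret Matching⁺ (RM⁺) at each information set (infoset) and needs no step size.

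The usual guarantee for these algorithms concerns the average strategy, and the current strategy may fail to converge [Lee et al., 2021; Cai et al., 2025]. Keeping an average costs memory and is awkward under function approximation. Last-iterate convergence avoids both problems.

The Reward Transformation (RT) framework [Pérolat et al., 2021; Liu et al., 2023] obtains last-iterate convergence by adding a strongly convex term to each player's loss. Within this framework, Meng et al. [2023, Theorem 4.1] showed that CFR⁺ converges for all step sizes and initial regrets if both players are regularized and the strategy space is perturbed. Both modifications move the equilibrium. Their algorithm RTCFR⁺ must therefore keep shrinking the perturbation and moving the reference strategy, and they leave the automatic choice of its parameters open.

Regularizing only one player avoids the bias: for a small enough weight, that player's equilibrium strategy is exactly optimal in the original game [Abe et al., 2026]. However, the resulting game is not strongly monotone. Abe et al. solve it by projected gradient steps with a restricted step size, and the existing analysis of CFR⁺ does not apply. This leads to the following question:

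> *Does CFR⁺ keep its parameter-free last-iterate convergence when only one player is regularized?*

We show that it does (Theorem 4.1). The theorem includes the convergence statement of Meng et al. as a special case. It also covers the alternating updates used in practice, and it bounds the total squared error by a quantity polynomial in the size of the game. Three further results follow.

- A single run of CFR⁺, without prediction, averaging or reference updates, converges to an exact minimax strategy of the original EFG (Corollary 4.5).
- Convergence is linear for large initial regrets under a condition on reach probabilities (Theorem 4.6).
- The regularization weight can be found automatically (Theorem 4.7).

The proof has to overcome two difficulties. First, the regularized player's regrets depend on the opponent's distance from equilibrium, which nothing in the game penalizes. We use summation by parts to replace that distance by the opponent's movement. The squared movement of RM⁺ is only logarithmic in its regret norm, so the relevant regrets satisfy an inequality that forces them to stay bounded. Second, the opponent may have many equilibrium strategies, and this bound says nothing about infosets that the regularized player eventually avoids. We show that regrets there grow as $o(\sqrt T)$. This is enough to find one equilibrium limit point, and a potential function then shows that there is no other limit point.

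## 2 Preliminaries

**Extensive-form games.** We consider finite two-player zero-sum EFGs with perfect recall and payoffs in $[-1,1]$. Player 0 minimizes and player 1 maximizes. Player $i$ has infosets $\mathcal I_i$, and infoset $I$ has $n_I$ actions. A sequence is an infoset-action pair $(I,a)$ or a player's empty sequence. We write $\rho_I$ for the owner's last sequence before $I$, and $C(I,a)=\{J:\rho_J=(I,a)\}$. The notation $J\succeq I$ means that $J$ belongs to the same player and equals or follows $I$. Let $S\ge2$ be the total number of sequences, so that $\sum_I n_I\le S$.

**Behavioral and sequence-form strategies.** Fix a perturbation $\gamma\ge0$ with $\alpha_I:=\gamma n_I<1$ for all $I$. A behavioral profile $\sigma$ assigns a distribution $\sigma_I$ to each infoset, and the distribution actually played is $\hat\sigma_I=(1-\alpha_I)\sigma_I+\gamma\mathbf 1$. Its sequence form $z=(x,y)$ equals 1 at the empty sequences and satisfies $z(I,a)=z(\rho_I)\hat\sigma_I(a)$. These vectors form a polytope $\mathcal Z^\gamma=\mathcal X^\gamma\times\mathcal Y^\gamma$.

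The owner's reach probability of $I$ is $\pi(I)=z(\rho_I)$. We write $z_{|I}$ for the sequence form of play started at $I$, which is zero outside the subtree of $I$. We write $\pi(J|I)$ for the corresponding reach probability of $J\succeq I$.

**Nash equilibrium.** The original game is $\min_{x\in\mathcal X^0}\max_{y\in\mathcal Y^0}x^\top Ay$, where $A$ includes the chance probabilities. Its value is $\nu$. A profile is an NE exactly when
$$\mathrm{Gap}(x,y):=\max_{y'}x^\top Ay'-\min_{x'}x'^\top Ay$$
is zero. Because leaf probabilities sum to one under any profile, all strategies $x,y$ satisfy
$$|x^\top Ay|\le1,\qquad \|Ay\|_\infty\le 1,\qquad\|A^\top x\|_\infty\le1,\qquad \|A\|\le S. \tag{1}$$

**Counterfactual regrets.** For a loss vector $\ell$ and a profile $\sigma$, the counterfactual values and instantaneous regrets are
$$v_I(a)=-\ell(I,a)+\sum_{J\in C(I,a)}\langle v_J,\hat\sigma_J\rangle,\qquad m_I=(1-\alpha_I)\big(v_I-\langle v_I,\sigma_I\rangle\mathbf 1\big). \tag{2}$$

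**Notation.** Unmarked norms are Euclidean, or spectral for matrices. We write $\Delta w^t=w^{t+1}-w^t$ and $[w]^+=\max(w,0)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $O_*(\cdot)$ hides constants that may depend on the game and the run, but not on time.

## 3 Problem Statement

Let $r=(r_0,r_1)$ be a reference profile, or any vector with entries in $[0,1]$. We study the game
$$\min_{x\in\mathcal X^\gamma}\max_{y\in\mathcal Y^\gamma}\; x^\top Ay+\frac{\mu_0}{2}\|x-r_0\|^2-\frac{\mu_1}{2}\|y-r_1\|^2 \tag{3}$$
with nonnegative weights that are not both zero. By symmetry we assume $\mu:=\mu_0>0$ and $0\le\mu_1\le\mu$. Meng et al. [2023] treat $\mu_1=\mu$ and $\gamma>0$. Our main interest is the **one-sided** case $\mu_1=0$.

Define
$$F(z)=\big(Ay+\mu(x-r_0),\;-A^\top x+\mu_1(y-r_1)\big).$$
A profile $z^*=(x^*,y^*)$ is an NE of (3) exactly when it minimizes $\langle F(z^*),\cdot\rangle$ over $\mathcal Z^\gamma$. Hence, for all $z\in\mathcal Z^\gamma$,
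$$\langle F(z),z-z^*\rangle\ge\mu\|x-x^*\|^2+\mu_1\|y-y^*\|^2. \tag{4}$$
The strategy $x^*$ is unique. When $\mu_1=0$, the strategy $y^*$ need not be.

The argument of Meng et al. bounds the squared distance between the current and equilibrium instantaneous regrets by a multiple of the left side of (4). No such bound exists when $\mu_1=0$. For example, take matching pennies with a uniform reference, $x=x^*$ and $y$ pure. The left side of (4) is then zero, while player 0 has instantaneous regret 1. Our objective is to prove convergence without such a bound. Appendix A discusses related work.

## 4 Last-Iterate Convergence of CFR⁺ in Solving One-Sided Regularized EFGs

We analyze the CFR⁺ update of Meng et al. [2023]. At each infoset,
$$\theta_I^{t+1}=[\theta_I^t+m_I^t]^+,\qquad \sigma_I^t=\theta_I^t/\|\theta_I^t\|_1, \tag{5}$$
where $\sigma_I^t$ is uniform if $\theta_I^t=0$. The regrets $m_I^t$ are computed by (2) from $\sigma^t$ and the loss $\ell^t=(\ell_0^t,\ell_1^t)$ given by
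$$\ell_0^t=Ay^{t+d_0}+\mu(x^t-r_0),\qquad \ell_1^t=-A^\top x^{t+d_1}+\mu_1(y^t-r_1).$$
The schedule $(d_0,d_1)=(0,0)$ gives simultaneous updates. The schedules $(0,1)$ and $(1,0)$ give the two orders of alternation.

Meng et al. write the update with a step size $\eta>0$ in place of the factor $1-\alpha_I$ in (2). Multiplying their accumulated regrets by $(1-\alpha_I)/\eta$ gives (5) and changes no strategy. A statement for all $\theta^1$ in (5) therefore covers all step sizes.

Let $R_I^t=\|\theta_I^t\|$ and $\Theta^t=\sum_IR_I^t$. Each $R_I^t$ is nondecreasing in $t$ (Lemma 4.2). Let $R_{\min}>0$ be the minimum of 1 and all nonzero values $R_I^t$. If no $\theta_I^1$ is zero, then $R_{\min}=\min\{1,\min_IR_I^1\}$.

**Theorem 4.1** (Proof is in Appendix B). *Let $\gamma\ge0$, $\mu>0$ and $0\le\mu_1\le\mu$. For any $\theta^1\ge0$ and any of the three schedules, the profile $z^t$ of CFR⁺ converges to a single NE $z^*$ of (3). If $\mu\le1$, then*
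$$\sum_{t=1}^\infty\Big(\mu\|x^t-x^*\|^2+\mu_1\|y^t-y^*\|^2\Big)\lesssim\Theta^1+\frac{S^8}{\mu}\log\frac{S}{\mu R_{\min}}.$$

**Proof sketch of Theorem 4.1.** We start from two elementary lemmas, whose origins are given in Appendix A.

**Lemma 4.2** (Proof is in Appendix C.1). *With the convention $0/0=0$, let $\lambda_I^t=\Delta R_I^t/R_I^{t+1}$. Every step of (5) satisfies*

- *(a)* $\|[m_I^t]^+\|^2\le\|\Delta\theta_I^t\|^2\le(R_I^{t+1})^2-(R_I^t)^2\le\|m_I^t\|^2$;
- *(b)* $\Delta R_I^t/\sqrt{n_I}\le\langle m_I^t,\sigma_I^{t+1}\rangle\le2\Delta R_I^t$;
- *(c)* $\|\Delta\sigma_I^t\|_1^2\le8n_I\lambda_I^t$.

*Moreover, for $K\ge1$, the sum of $\lambda_I^t$ over all $t$ with $R_I^{t+1}\le K$ is at most $1+\log(K/R_{\min})$.*

**Lemma 4.3** (Proof is in Appendix C.2). *Let $\sigma,\sigma'$ be strategies of one player, with sequence forms $w,w'$. Let $m$ be the regrets of $(\ell,\sigma)$ and let $\pi'$ be the reach probabilities of $\sigma'$. Then*
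$$\langle\ell,w-w'\rangle=\sum_J\pi'(J)\langle m_J,\sigma'_J\rangle,\qquad \|w-w'\|^2\le S^2\sum_J\pi'(J)\|\sigma_J-\sigma_J'\|_1^2.$$
*Both statements also hold for $w_{|I}-w'_{|I}$, with sums over $J\succeq I$ and weights $\pi'(J|I)$.*

Let $G$ be the sum over time of the left side of (4), and ignore factors that depend on $S$. Lemma 4.3 bounds $G$ by a weighted sum $R$ of regret norms. Lemma 4.2(b) bounds $R$ by the total one-step improvement $-\sum_t\langle\ell^t,\Delta z^t\rangle$.

The difficult part of this total is $\sum_t(\Delta x^t)^\top A(y^t-y^*)$, since $y^t-y^*$ is uncontrolled. Up to sign and boundary terms, it equals $\sum_t(x^{t+1}-x^*)^\top A\Delta y^t$. The squares of the first factor sum to at most $G/\mu$ by (4). The squares of the second sum to about $\log R$ by Lemma 4.2(c). Thus $R$ is at most of order $\sqrt{(R/\mu)\log R}$, so $R$ and $G$ are bounded and $x^t\to x^*$. Convergence of $y^t$ takes a separate argument, given in Steps 3 and 4 of Appendix B.

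**Exact solution of the original EFG.** Let $\gamma=0$, and let $p(x)=\max_yx^\top Ay-\nu$. This function vanishes exactly on the set $\mathcal X^*$ of minimax strategies. By the error bound of Hoffman [1952] for linear inequalities, there is $\kappa>0$ with $p(x)\ge\kappa\,\mathrm{dist}(x,\mathcal X^*)$ on $\mathcal X^0$. Choose $\kappa$ so that the analogous bound also holds for player 1, and set
$$\bar\mu=\min\{1,\kappa/\sqrt S\}.$$
Let $(x^\circ,y^\circ)$ be the NE of the original game nearest to $r$, and let $\psi(x)=\frac12\|x-r_0\|^2$.

**Lemma 4.4** (Adapted from Abe et al. [2026]; proof is in Appendix C.3). *If $0<\mu\le\bar\mu$, then $x^\circ$ is the unique minimizer of $p+\mu\psi$ over $\mathcal X^0$.*

When $\gamma=\mu_1=0$, this minimizer is $x^*$. Theorem 4.1 therefore gives the following.

**Corollary 4.5.** *Let $\gamma=\mu_1=0$ and $0<\mu\le\bar\mu$. For any initial regrets and any of the three schedules, $x^t$ converges to the minimax strategy $x^\circ$ of the original EFG. If $\theta_I^1=\mathbf 1/n_I$, then for every $\varepsilon>0$ all but $O\big(S^8\log(S/\mu)/(\mu\varepsilon)^2\big)$ iterates satisfy $\|x^t-x^\circ\|\le\varepsilon$.*

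The opponent's limit in this run need not be optimal in the original game. A second run with the roles exchanged gives $y^\circ$.

**Linear convergence.** Call a run *regular* if every infoset with $\pi^t(I)\to0$ has $\pi^t(I)=0$ for all large $t$. Every run is regular if $\gamma>0$ or if the game is in normal form.

**Theorem 4.6** (Proof is in Appendix D). *There is an absolute constant $c$ with the following property. In the setting of Theorem 4.1, suppose that $\mu\le1$, that $R_I^1\ge cS^7/\mu$ for all $I$, and that the run is regular. Then $\|z^t-z^*\|=O_*(q^t)$ for some $q<1$.*

**One-Sided CFR⁺ (OSCFR⁺).** The threshold $\bar\mu$ is unknown in advance. Like Abe et al. [2026], we run one copy of the game for each player and halve $\mu$ when it is too large. Our test for this uses only realized payoffs and the regret tables. It needs no best response, target accuracy or game constant.

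> **Algorithm 1: OSCFR⁺**
>
> 1. Set $\mu\leftarrow1$. Use $\gamma=0$, simultaneous updates and a fixed reference $r$ throughout.
> 2. Set $U\leftarrow0$ and start two copies of CFR⁺ from $\theta_I=\mathbf 1/n_I$. Copy 0 has weights $(\mu,0)$ and current profile $(x,\tilde y)$. Copy 1 has weights $(0,\mu)$ and current profile $(\tilde x,y)$.
> 3. Output $(x,y)$ and set $U\leftarrow U+x^\top A\tilde y-\tilde x^\top Ay$.
> 4. Update both copies by (5). Let $\Theta$ be the sum of all regret norms in the two copies.
> 5. If $U>2\Theta$, halve $\mu$ and go to line 2. Otherwise go to line 3.

**Theorem 4.7** (Proof is in Appendix E). *In every game, OSCFR⁺ halves $\mu$ at most $\lceil\log_2(2/\bar\mu)\rceil$ times. Its outputs $(x^t,y^t)$ converge to the exact NE $(x^\circ,y^\circ)$, and*
$$\sum_{t=1}^\infty\mathrm{Gap}(x^t,y^t)^2\lesssim\frac{S^9}{\bar\mu^2}\log\frac S{\bar\mu}.$$

**Discussions.** First, the bound on the total squared error implicit in the proof of Meng et al. grows as $\gamma^{-2H}$, where $H$ is the depth of the game. Ours has no such factor, though it depends logarithmically on $R_{\min}$. With zero initialization, $R_{\min}$ is determined by the first nonzero regret vectors of the run. We have not optimized the powers of $S$.

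Second, OSCFR⁺ dispenses with all three parameters of RTCFR⁺: the perturbation, the weight and the stage length. Its bound does depend on the condition number $1/\bar\mu$, which can be large.

Third, Theorems 4.1 and 4.7 bound the number of inaccurate iterates, but not the time of the last one. Theorem 4.6 gives a rate at every iterate, but its hypothesis on $\theta^1$ amounts to a step-size restriction.

## 5 Tightness in Matching Pennies

We report no experiments. The following example shows that the remaining regularizer cannot be dropped, and that the power of $\mu$ in Theorem 4.1 cannot be improved.

**Proposition 5.1.** *Consider matching pennies with a uniform reference, $\gamma=\mu_1=0$, simultaneous updates, and $\theta^1=(1,0)$ for both players. If $\mu=0$, then $z^t$ does not converge to the NE. If $0<\mu\le1$, then $\sum_t\|x^t-x^*\|^2\ge1/(8\mu^2)$.*

*Proof.* Write $a=x(1)-x(2)$ and $b=y(1)-y(2)$, so that $x^\top Ay=ab$. The unique NE is $a=b=0$. Let $D_i$ and $N_i\ge1$ be the difference and the sum of player $i$'s two regrets. A step in which no coordinate is clipped increases $N_0+N_1$ by $\mu a^2$. It also maps $D=(D_0,D_1)$ to $MD$, where
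$$M=\begin{pmatrix}1-\mu/N_0&-2/N_1\\2/N_0&1\end{pmatrix}.$$
A step in which a coordinate is clipped makes that player's strategy pure.

Suppose that $z^t$ converges to the NE and that $\mu N_1^t\le2$ for all $t$. Then clipping eventually stops. The regrets are bounded: for $\mu>0$ this is Step 2 of Appendix B, and for $\mu=0$ it holds because $N_0+N_1$ is eventually constant. The monotone regret norms therefore converge. So do $N_0^t$, $N_1^t$ and $M^t$, and $D^t\to0$.

Put $\xi=\mu/N_0\le1$ and $\beta=4/(N_0N_1)>0$, so that $\beta\ge2\xi$. The characteristic polynomial of $M$ has discriminant $\xi^2-4\beta<0$. Both eigenvalues thus have squared modulus $1-\xi+\beta>1$, at every time and in the limit. In particular $D^t$ is never zero. The limit matrix expands a suitable norm by a factor greater than one, so $D^t$ eventually grows in that norm. This contradicts $D^t\to0$.

This proves the claim for $\mu=0$. For $\mu>0$, Theorem 4.1 gives convergence, so $N_1^t>2/\mu$ at some time. Player 1's squared regret norm then exceeds $2/\mu^2$. It starts at 1 and, by Lemma 4.2(a), grows by at most $4a^2=8\|x^t-x^*\|^2$ per step. Hence the sum is at least $(2/\mu^2-1)/8\ge1/(8\mu^2)$. ∎

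## 6 Conclusions

Parameter-free last-iterate convergence of CFR⁺ does not need strong monotonicity: one regularized player is enough. Because small one-sided regularization is exact, CFR⁺ can then converge to an NE of the original EFG after finitely many changes of the regularized game. A rate for every iterate, valid in all EFGs from arbitrary initial regrets, remains open for these dynamics.

## References

- K. Abe, M. Sakamoto, K. Ariu, A. Iwasaki. Asymmetric perturbation in solving bilinear saddle-point optimization. ICML, 2026. arXiv:2506.05747.
- I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. ICLR, 2026.
- N. Burch, M. Moravčík, M. Schmid. Revisiting CFR⁺ and alternating updates. JAIR, 2019.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. ICLR, 2025.
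- P. Dewasurendra, S. Jayawardhana. Self-bounding Regret Matching+ in potential games and product-simplex optimization. arXiv:2608.17417, 2026.
- M. P. Friedlander, P. Tseng. Exact regularization of convex programs. SIAM J. Optim., 2007.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
- C.-W. Lee, C. Kroer, H. Luo. Last-iterate convergence in extensive-form games. NeurIPS, 2021.
- B. Li, L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026a.
- B. Li, L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410, 2026b.
- M. Liu, A. Ozdaglar, T. Yu, K. Zhang. The power of regularization in solving extensive-form games. ICLR, 2023.
- W. Liu, H. Jiang, B. Li, H. Li. Equivalence analysis between counterfactual regret minimization and online mirror descent. ICML, 2022.
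- O. L. Mangasarian, R. R. Meyer. Nonlinear perturbation of linear programs. SIAM J. Control Optim., 1979.
- L. Meng, Y. Zhang, Z. Ge, S. Yang, T. Ding, W. Li, T. Yang, B. An, Y. Gao. Efficient last-iterate convergence in solving games. arXiv:2308.11256, 2023. Conference version in NeurIPS, 2025.
- A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- J. Pérolat et al. From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization. ICML, 2021.
- H. Ren, Y. Wu, S. Qi, J. Zhang, X. Sun, T. Ma, X. Wang. Efficient last-iterate convergence in regret minimization via adaptive reward transformation. arXiv:2509.13653, 2025.
- S. M. Robinson. Some continuity properties of polyhedral multifunctions. Math. Programming Study 14, 1981.
- M. Sullins, I. A. Kash. IR-PRM+ with previous-utility prediction: constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
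- O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

## A Related Work

**Last-iterate convergence of CFR algorithms.** Pérolat et al. [2021] and Liu et al. [2023] use regularization with update rules other than regret matching. Meng et al. [2023] treat CFR⁺ itself, and the rescaling that removes the step size is theirs. Ren et al. [2025] make the RT framework adaptive. All of these works regularize both players.

**Last-iterate convergence of RM algorithms.** Cai et al. [2025] prove convergence of extragradient and smooth predictive RM⁺, with linear rates under restarts. Li and Huang [2026a,b], Sullins and Kash [2026], and Nguyen et al. [2026] prove last-iterate results for variants that need no step size. These results add a prediction or extragradient step and mainly concern matrix games. We leave the RM⁺ update unchanged and treat general EFGs.

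**One-sided regularization.** The exactness of small regularization in polyhedral problems goes back to Mangasarian and Meyer [1979]; see also Friedlander and Tseng [2007]. The closest work to ours is Abe et al. [2026]. They prove exactness for games, and linear convergence of alternating projected gradient descent-ascent with $\eta\le\mu/(\mu^2+\|A\|^2)$. They also give a halving scheme for a prescribed accuracy. They leave the convergence of their dilated method for EFGs open. To our recollection, an early version of their preprint also tried the idea with CFR⁺ experimentally. Appendix D shares with their analysis the use of a polyhedral error bound.

**One-step properties of RM⁺.** Monotonicity of the regret norm appears in Liu et al. [2022]. Burch et al. [2019] show that an update improves the payoff against a fixed loss, and Anagnostides et al. [2026] quantify the improvement. Dewasurendra and Jayawardhana [2026] give an exact one-step identity and bound regret by the temporal variation of the utilities. Lemma 4.2 and the first display of Step 3 below are estimates of this kind, and we do not claim them as new. The identity in Lemma 4.3 is the standard CFR decomposition, which Meng et al. also use. What is new here is the coupling of these estimates across the two players in a game that is not strongly monotone.

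## B Proof of Theorem 4.1

If $\mu>1$, dividing $A$, both weights and $\theta^1$ by $\mu$ changes no strategy. So assume $\mu\le1$. By (1), all losses have sup-norm at most 2. Hence $|v_I^t(a)|\le2S$ and
$$\|m_I^t\|\le4S\sqrt{n_I}. \tag{6}$$
All terms $\langle m_J^t,\sigma_J^{t+1}\rangle$ are nonnegative, so Lemma 4.2(b) and Lemma 4.3 give
$$\Delta R_I^t\le-\sqrt{n_I}\,\langle\ell^t,\Delta z^t_{|I}\rangle,\qquad \sum_{I\in\mathcal I_0}\pi^{t+1}(I)\Delta R_I^t\le-\sqrt S\,\langle\ell_0^t,\Delta x^t\rangle. \tag{7}$$
Lemma 4.2(c) and Lemma 4.3 give, for every $J\in\mathcal I_1$,
$$\|\Delta x^t\|^2\le8S^3\sum_{I\in\mathcal I_0}\pi^{t+1}(I)\lambda_I^t,\qquad \max\{\|\Delta y^t\|^2,\|\Delta y^t_{|J}\|^2\}\le8S^3\sum_{I\in\mathcal I_1}\lambda_I^t. \tag{8}$$

### Step 1: Estimates on a time window

Fix any NE $z^*$ of (3). Let $\sigma^*$ be any behavioral profile representing it, with reach probabilities $\pi^*$, and let $(\ell_0^*,\ell_1^*)=F(z^*)$. Put
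$$g_t=\langle F(z^t),z^t-z^*\rangle\in[0,2S],\qquad \chi_t=(x^t-x^*)^\top A(y^t-y^*)\in[-4,4].$$
Fix $1\le s\le T$, and let $\sum_t$ denote the sum over $s\le t\le T$. Define
$$G=\sum_{t=s}^{T+1}g_t,\qquad X=\sum_t\sum_{I\in\mathcal I_0}\pi^{t+1}(I)\Delta R_I^t,\qquad Y=\sum_t\sum_{J\in\mathcal I_1}\Delta R_J^t,$$
$$\Lambda=\sum_t\sum_{J\in\mathcal I_1}\lambda_J^t,\qquad B=S^{5/2}\sqrt{G\Lambda/\mu}.$$

**Lemma B.1.** *The following inequalities hold:*
$$\sum_tg_t\le\sum_I\pi^*(I)\langle\theta_I^{T+1}-\theta_I^s,\sigma_I^*\rangle+|\chi_s|+|\chi_{T+1}|+O(B), \tag{9}$$
$$Y\le\sum_{J\in\mathcal I_1}\sqrt{n_J}\,\langle\ell_1^*,y^s_{|J}-y^{T+1}_{|J}\rangle+O(SB), \tag{10}$$
$$\begin{aligned}X\le{}&\sqrt S\Big(\langle\ell_0^*,x^s-x^{T+1}\rangle+|\chi_s|+|\chi_{T+1}|+\|x^s-x^*\|^2+O(B)\Big)\\&+4S^4\sum_t\sum_{I\in\mathcal I_0}\pi^{t+1}(I)\lambda_I^t.\end{aligned} \tag{11}$$

*Proof.* Let $d\in\{0,1\}$. By (4) and (1),
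$$\sum_t\|x^{t+d}-x^*\|^2\le G/\mu,\qquad \sum_t\|\ell_1^t-\ell_1^*\|^2\le2S^2G/\mu+2\mu_1G.$$
The Cauchy–Schwarz inequality and (8) then give, for every $J\in\mathcal I_1$,
$$\sum_t\big|(x^{t+d}-x^*)^\top A\Delta y^t\big|\lesssim B,\qquad \sum_t\big|\langle\ell_1^t-\ell_1^*,\Delta y^t_{|J}\rangle\big|\lesssim B. \tag{12}$$
Expanding $\chi_{t+1}-\chi_t$ shows that
$$(\Delta x^t)^\top A(y^{t+d}-y^*)=\chi_{t+1}-\chi_t-(x^{t+1-d}-x^*)^\top A\Delta y^t.$$
Summing over $t$ and using (12), we get
$$\Big|\sum_t(\Delta x^t)^\top A(y^{t+d}-y^*)\Big|\le|\chi_s|+|\chi_{T+1}|+O(B). \tag{13}$$

For (9), the definition of $\ell^t$ gives
$$\langle\ell^t,z^t-z^*\rangle=g_t+d_0(x^t-x^*)^\top A\Delta y^t-d_1(\Delta x^t)^\top A(y^t-y^*).$$
By Lemma 4.3 and $m_I^t\le\Delta\theta_I^t$, the left side is at most $\sum_I\pi^*(I)\langle\Delta\theta_I^t,\sigma_I^*\rangle$. Sum over $t$ and apply (12) and (13).

For (10), sum the first inequality of (7) over $t$ and $J\in\mathcal I_1$, writing $\ell_1^t=\ell_1^*+(\ell_1^t-\ell_1^*)$. The first part telescopes. The second is $O(SB)$ by (12) and $\sum_J\sqrt{n_J}\le S$.

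For (11), substitute $\ell_0^t=\ell_0^*+A(y^{t+d_0}-y^*)+\mu(x^t-x^*)$ into the second inequality of (7) and sum over $t$. The first part telescopes, and (13) bounds the second. For the third, use
$$-2\langle x^t-x^*,\Delta x^t\rangle=\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2+\|\Delta x^t\|^2$$
together with (8) and $\mu\le1$. ∎

### Step 2: The total error is bounded

Take $s=1$, and let
$$W=S+\Theta^1+G+X+Y,\qquad L=\log(W/R_{\min})\ge\log2.$$
For $J\in\mathcal I_1$ we have $R_J^{T+1}\le W$. The last statement of Lemma 4.2 gives $\Lambda\lesssim SL$, and hence
$$B\lesssim S^3\sqrt{WL/\mu}. \tag{14}$$

In the last line of (11), the terms with $R_I^{t+1}\ge8S^4$ contribute at most $X/2$. By Lemma 4.2, the other terms contribute at most $4S^5(1+\log(8S^4/R_{\min}))\lesssim S^5L$. So (10) and (11) give
$$Y\lesssim S^2+SB,\qquad X\lesssim S^5L+\sqrt S\,B. \tag{15}$$

Inequality (9) weights infosets by $\pi^*$, whereas $X$ weights them by $\pi^{t+1}$. To compare the two, fix $I\in\mathcal I_0$ with $\pi^*(I)>0$. Call a step $t\le T$ *bad* if $\pi^{t+1}(I)<\pi^*(I)/2$. At a bad step, $\|x^{t+1}-x^*\|\ge\pi^*(I)/2$. By (4), the number $k$ of bad steps satisfies $k\,\pi^*(I)^2\le4G/\mu$.

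Let $P$ be the running total of $\Delta R_I^t$ over bad steps. It never exceeds the current value of $R_I$. At a bad step, $P^2$ therefore grows by at most $(R_I^{t+1})^2-(R_I^t)^2$, which is at most $16S^2n_I$ by Lemma 4.2(a) and (6). Thus
$$\pi^*(I)P\le4S\pi^*(I)\sqrt{n_Ik}\le8S\sqrt{n_IG/\mu}.$$
At all other steps, $\pi^*(I)\le2\pi^{t+1}(I)$. Summing over $I$ gives
$$\sum_{I\in\mathcal I_0}\pi^*(I)(R_I^{T+1}-R_I^1)\le2X+8S^2\sqrt{G/\mu}. \tag{16}$$

Since $\langle\theta_I^{T+1}-\theta_I^1,\sigma_I^*\rangle\le R_I^{T+1}$, inequalities (9) and (16) imply
$$G\lesssim S+\Theta^1+X+Y+S^2\sqrt{G/\mu}+B.$$
Combining this with (14) and (15), we obtain
$$W\lesssim\Theta^1+S^5L+S^4\sqrt{WL/\mu}.$$
By the AM–GM inequality, $W\le c_0\Theta^1+KL$, where $K=c_0S^8/\mu$ and $c_0\ge1$ is an absolute constant. Also $L\le W/(2K)+\log(2K/R_{\min})$. Therefore, uniformly in $T$,
$$W\lesssim\Theta^1+\frac{S^8}\mu\log\frac S{\mu R_{\min}}.$$

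With (4), this proves the bound in the theorem. It also gives the following facts for every NE $z^*$.

- The sum $\sum_{t\ge1}g_t$ is finite. Hence $x^t\to x^*$ and $\chi_t\to0$.
- The norm $R_I^t$ is bounded for every $I\in\mathcal I_1$. By (16), it is also bounded for every $I\in\mathcal I_0$ with $\pi^*(I)>0$.
- The quantity $\Lambda$ is bounded. Using (8) for $y$ and (4) for $x$, we get $\sum_{t\ge1}\|\Delta z^t\|^2<\infty$.

### Step 3: Some limit point is an NE

The last fact implies $\sum_{t\ge1}\|\Delta\ell^t\|^2<\infty$ and $\ell^t-F(z^t)\to0$. Summing the first inequality of (7) by parts gives, for every infoset,
$$R_I^{T+1}\le O_*\Big(1+\sum_{t=1}^{T-1}\|\Delta\ell^t\|\Big)=o(\sqrt T).$$
The last equality holds because the partial sums of a square-summable sequence are $o(\sqrt T)$. By Lemma 4.2(a),
$$\sum_{t=1}^T\sum_I\|[m_I^t]^+\|^2\le\sum_I(R_I^{T+1})^2=o(T).$$
So there are times $t_k\to\infty$ with $[m_I^{t_k}]^+\to0$ for all $I$. After passing to a subsequence, $\sigma^{t_k}$ converges to some $\bar\sigma$, with sequence form $\bar z$.

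For every $z'\in\mathcal Z^\gamma$, Lemma 4.3 gives
$$\langle\ell^{t_k},z^{t_k}-z'\rangle\le\sum_I\|[m_I^{t_k}]^+\|.$$
In the limit, $\langle F(\bar z),\bar z-z'\rangle\le0$. Thus $\bar z$ is an NE of (3).

### Step 4: The whole sequence converges

Take $z^*=\bar z$ and $\sigma^*=\bar\sigma$ in Steps 1 and 2. Define
$$\begin{aligned}V^t&=\sum_I\pi^*(I)\big(\|\sigma_I^*\|R_I^t-\langle\sigma_I^*,\theta_I^t\rangle\big)\\&=\sum_I\pi^*(I)\|\theta_I^t\|_1\big(\|\sigma_I^*\|\|\sigma_I^t\|-\langle\sigma_I^*,\sigma_I^t\rangle\big).\end{aligned} \tag{17}$$
Each summand is nonnegative. The regrets with $\pi^*(I)>0$ are bounded, so $V^{t_k}\to0$. Since $\|\sigma_I^*\|\le1$, inequality (9) gives
$$V^{T+1}+\sum_{t=s}^Tg_t\le V^s+\sum_I\pi^*(I)(R_I^{T+1}-R_I^s)+|\chi_s|+|\chi_{T+1}|+O(B). \tag{18}$$
By Step 2 and the monotonicity of the norms, all terms after $V^s$ tend to zero as $s\to\infty$, uniformly in $T\ge s$. Taking $s=t_k$ shows that $V^t\to0$.

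Let $\pi^*(I)>0$. If $\theta_I^t=0$ for all $t$, then $\sigma_I^t$ is constant and equals $\sigma_I^*$. Otherwise $\|\theta_I^t\|_1\ge R_{\min}$ for large $t$. By (17), every limit point of $\sigma_I^t$ then attains equality in the Cauchy–Schwarz inequality with $\sigma_I^*$. Both are probability vectors, so they are equal.

Thus $\sigma_I^t\to\sigma_I^*$ whenever $\pi^*(I)>0$. Induction down the tree, using $z^t(I,a)=\pi^t(I)\hat\sigma_I^t(a)$, gives $z^t\to z^*$. ∎

## C Proof of Useful Lemmas

### C.1 Proof of Lemma 4.2

Drop the indices and use primes for time $t+1$. We have $\langle m,\theta\rangle=0$. Also $\Delta\theta\ge m$, with equality in every coordinate where $\theta'>0$. This includes every coordinate where $m>0$, so $\|[m]^+\|\le\|\Delta\theta\|$. Next, $\langle\Delta\theta,\theta\rangle\ge\langle m,\theta\rangle=0$. Hence
$$R^2+\|\Delta\theta\|^2\le R'^2\le\|\theta+m\|^2=R^2+\|m\|^2,$$
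which proves (a).

If $R'=0$, then $\theta=\theta'=0$ and $\sigma'=\sigma$, so (b) and (c) are trivial. Otherwise,
$$\langle m,\sigma'\rangle=\langle\Delta\theta,\sigma'\rangle=\frac{R'^2-\langle\theta,\theta'\rangle}{\|\theta'\|_1}.$$
Part (b) follows from $R^2\le\langle\theta,\theta'\rangle\le RR'$ and $R'\le\|\theta'\|_1\le\sqrt n\,R'$.

For (c), use $\|\theta'\|_1(\sigma'-\sigma)=\Delta\theta-\langle\mathbf 1,\Delta\theta\rangle\sigma$. Together with (a), this gives
$$\|\sigma'-\sigma\|_1^2\le\frac{4n\|\Delta\theta\|^2}{R'^2}\le\frac{8n(R'-R)}{R'}.$$

Finally, at most one step has $R=0<R'$, and it has $\lambda=1$. Every later step has $\lambda\le\log(R'/R)$, and these logarithms telescope. ∎

### C.2 Proof of Lemma 4.3

Let $v'$ be the counterfactual values of $(\ell,\sigma')$, and let $D_I=\langle\ell,w_{|I}-w'_{|I}\rangle$. By (2), $\langle v_I,\hat\sigma_I\rangle=-\langle\ell,w_{|I}\rangle$, and likewise for $\sigma'$. Hence
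$$D_I=\langle v_I,\hat\sigma_I'-\hat\sigma_I\rangle+\langle v_I'-v_I,\hat\sigma_I'\rangle=\langle m_I,\sigma_I'\rangle+\sum_a\hat\sigma_I'(a)\sum_{J\in C(I,a)}D_J.$$
Unrolling this recursion gives the identity for a subtree. Summing over the player's first infosets gives it for $w-w'$.

For the inequality, take any $\ell$ with $\|\ell\|=1$. Then $|v_J(a)|\le\|\ell\|_1\le\sqrt S$, so $\langle m_J,\sigma_J'\rangle\le\sqrt S\|\sigma_J-\sigma_J'\|_1$. Maximizing over $\ell$ yields
$$\|w-w'\|\le\sqrt S\sum_J\pi'(J)\|\sigma_J-\sigma_J'\|_1.$$
Apply the Cauchy–Schwarz inequality with $\sum_J\pi'(J)\le S$. The subtree case is identical. ∎

### C.3 Proof of Lemma 4.4

The function $\psi$ is $\sqrt S$-Lipschitz on $\mathcal X^0$. Given $x\in\mathcal X^0$, let $x'$ be its projection onto $\mathcal X^*$. Then
$$\mu\psi(x^\circ)\le\mu\psi(x')\le\mu\psi(x)+\mu\sqrt S\|x-x'\|\le\mu\psi(x)+p(x).$$
Since $p(x^\circ)=0$, the point $x^\circ$ is a minimizer. Strong convexity gives uniqueness. ∎

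## D Proof of Theorem 4.6

Let $\mathcal Z^*$ be the NE set of (3). We use the local upper Lipschitz continuity of polyhedral multifunctions [Robinson, 1981] in the following form. Since $F$ is affine and $\mathcal Z^\gamma$ is a polytope, there are $K_0,\varepsilon_0>0$ such that
$$\mathrm{dist}(z,\mathcal Z^*)\le K_0\|e\| \tag{19}$$
whenever $\|e\|\le\varepsilon_0$ and $z$ minimizes $\langle F(z)+e,\cdot\rangle$ over $\mathcal Z^\gamma$.

**Reduction to positive reach.** In this proof, write $z^\infty$ for the limit of the run. Delete every infoset whose limiting reach is zero, together with the actions that lead to such infosets from the remaining ones. By regularity, these actions eventually have probability zero, and hence zero accumulated regret. From then on, the remaining coordinates follow (5) on the smaller strategy spaces, with the same regret norms.

Appendix B uses only the tree structure of the strategy spaces and (1), and both survive the deletion. So we may assume that all reach probabilities have positive limits. By Step 2, all regret norms are then bounded.

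Let $\delta_s=\sum_I\Delta R_I^s$, which tends to zero. By Lemmas 4.2 and 4.3,
$$\|\Delta\theta^s\|+\|\Delta\sigma^s\|+\|\Delta z^s\|=O_*(\sqrt{\delta_s}). \tag{20}$$
We will show that $\sum_{t\ge s}\delta_t=O_*(\delta_s)$ for all large $s$.

**Distance to the NE set.** Define
$$\tilde v_I=v_I^s-\frac{\Delta\theta_I^s}{1-\alpha_I},\qquad \tilde\ell(I,a)=-\tilde v_I(a)+\sum_{J\in C(I,a)}\langle\tilde v_J,\hat\sigma_J^{s+1}\rangle,$$
and let $\tilde\ell$ agree with $\ell^s$ at the empty sequences. Then $\tilde v$ gives the counterfactual values of $(\tilde\ell,\sigma^{s+1})$.

The vector $m_I^s-\Delta\theta_I^s$ is nonpositive and vanishes on the support of $\sigma_I^{s+1}$. So $\sigma_I^{s+1}$ is supported on maximizers of $\tilde v_I$. By Lemma 4.3, $z^{s+1}$ minimizes $\langle\tilde\ell,\cdot\rangle$. By (2) and (20), $\|\tilde\ell-F(z^{s+1})\|=O_*(\sqrt{\delta_s})$.

Let $z^*$ now denote the NE nearest to $z^s$. For large $s$, (19) and (20) give $\|z^s-z^*\|=O_*(\sqrt{\delta_s})$. Reach probabilities are bounded below near $z^\infty$, so also $\|\sigma^s-\sigma^*\|=O_*(\sqrt{\delta_s})$.

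**Boundary terms.** We apply (10), (11) and (18) with this $z^*$. They hold for any NE, with absolute constants. Both $|\chi_s|$ and $\|x^s-x^*\|^2$ are $O_*(\delta_s)$. So is $V^s$, because $\|u\|\|w\|-\langle u,w\rangle\le\frac12\|u-w\|^2$.

By Lemma 4.2(b) and (20),
$$\langle m_I^s,\sigma_I^*\rangle\le\langle\Delta\theta_I^s,\sigma_I^*\rangle=\langle m_I^s,\sigma_I^{s+1}\rangle+\langle\Delta\theta_I^s,\sigma_I^*-\sigma_I^{s+1}\rangle=O_*(\delta_s).$$
Lemma 4.3 then gives $\langle\ell^s,z^s-z^*\rangle\le O_*(\delta_s)$. Since $\|\ell^s-F(z^*)\|=O_*(\sqrt{\delta_s})$, it follows that
$$\langle\ell_0^*,x^s-x^*\rangle+\langle\ell_1^*,y^s-y^*\rangle\le O_*(\delta_s).$$
Both terms on the left are nonnegative. The first is at least the term $\langle\ell_0^*,x^s-x^{T+1}\rangle$ in (11).

For (10), let $y'$ follow $\sigma^{T+1}$ in the subtree of $J$ and $\sigma^s$ elsewhere. Then
$$\pi^s(J)\langle\ell_1^*,y^s_{|J}-y^{T+1}_{|J}\rangle=\langle\ell_1^*,y^s-y'\rangle\le\langle\ell_1^*,y^s-y^*\rangle\le O_*(\delta_s).$$

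**Contraction.** Let $T\to\infty$. By Step 2, the quantities $G,X,Y$ stay finite and $\chi_{T+1}\to0$. If $c\ge8$, the last line of (11) is at most $X/2$. For large $s$, we also have $\pi^*(I)\le2\pi^{t+1}(I)$ for all $t\ge s$ and $I\in\mathcal I_0$. Thus (10), (11) and (18) give
$$X+Y\le O_*(\delta_s)+O(SB),\qquad G\le2X+Y+O_*(\delta_s)+O(B).$$
Hence $G+X+Y\le O_*(\delta_s)+c_1SB$ for an absolute constant $c_1$.

The hypothesis on the initial regrets gives $\Lambda\le\mu Y/(cS^7)$, so
$$SB\le\sqrt{GY/c}\le\frac{G+Y}{2\sqrt c}.$$
With $c=\max\{8,c_1^2\}$, we obtain $X+Y=O_*(\delta_s)$. Reach probabilities are bounded below, so $\sum_{t\ge s}\delta_t\le K\delta_s$ for some $K>1$ and all large $s$. These tail sums therefore shrink by a factor of at most $1-1/K$ at each step. By (20), $\|\Delta z^t\|$ decays geometrically, and so does $\|z^t-z^\infty\|$. ∎

## E Proof of Theorem 4.7

A *phase* is a maximal block of iterations with the same $\mu$. Consider the first $T$ iterations of a phase, numbered from 1. Let $\bar x$ and $\bar y$ be the averages of the outputs; they appear only in the analysis. Write $U=U_0+U_1$, where
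$$U_0=\sum_{t=1}^T\big((x^t)^\top A\tilde y^t-\nu\big),\qquad U_1=\sum_{t=1}^T\big(\nu-(\tilde x^t)^\top Ay^t\big).$$

Let $\Theta_i$ be the sum of player $i$'s regret norms in copy 0 after these iterations. By Lemma 4.3 and $m_I^t\le\Delta\theta_I^t$, that player's regret against any fixed strategy is at most $\Theta_i$. Apply this to player 0 with comparator $x^\circ$, using the convexity of $\psi$ and $(x^\circ)^\top A\tilde y^t\le\nu$. Apply it to player 1 with a best response to $\bar x$. This gives
$$U_0+\mu T\big(\psi(\bar x)-\psi(x^\circ)\big)\le\Theta_0,\qquad Tp(\bar x)\le U_0+\Theta_1. \tag{21}$$
The symmetric inequalities hold in copy 1.

**The test does not fire when $2\mu\le\bar\mu$.** Lemma 4.4 with weight $2\mu$ gives $2\mu(\psi(x^\circ)-\psi(\bar x))\le p(\bar x)$. By (21),
$$2U_0\le2\Theta_0+Tp(\bar x)\le2\Theta_0+U_0+\Theta_1.$$
So $U_0\le2(\Theta_0+\Theta_1)$. Adding the same bound for copy 1 gives $U\le2\Theta$. There are therefore at most $\lceil\log_2(2/\bar\mu)\rceil$ halvings, and $\mu>\bar\mu/4$ throughout.

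**Each phase has bounded total squared gap.** Let $x^\mu$ and $y^\mu$ be the unique equilibrium strategies of the regularized players in copies 0 and 1. Put
$$\varepsilon_\mu=\mathrm{Gap}(x^\mu,y^\mu),\qquad E_\mu=S^8\mu^{-2}\log(S/\mu).$$
Each copy starts with $\Theta^1\le S$ and has $R_{\min}\ge S^{-1/2}$. So Theorem 4.1 gives
$$\sum_{t=1}^T\big(\|x^t-x^\mu\|^2+\|y^t-y^\mu\|^2\big)\lesssim E_\mu. \tag{22}$$

Suppose the test does not fire at iteration $T$. By (21) and its counterpart for copy 1,
$$T\,\mathrm{Gap}(\bar x,\bar y)\le U+\Theta\le3\Theta\lesssim S^2\sqrt T,$$
where the last step uses Lemma 4.2(a) and (6).

By (1), $\mathrm{Gap}$ is $\sqrt S$-Lipschitz in each argument. By (22), the point $(\bar x,\bar y)$ is within $O(\sqrt{E_\mu/T})$ of $(x^\mu,y^\mu)$. Therefore
$$T\varepsilon_\mu^2\lesssim S^4+SE_\mu\lesssim SE_\mu. \tag{23}$$
Using (22) once more,
$$\sum_{t=1}^T\mathrm{Gap}(x^t,y^t)^2\lesssim T\varepsilon_\mu^2+SE_\mu\lesssim SE_\mu.$$
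The iteration that ends a phase adds at most 4. Summing over $\mu=1,\frac12,\frac14,\dots$ with $\mu>\bar\mu/4$ proves the stated bound.

**The limit is exact.** The final phase is infinite, so (23) forces $\varepsilon_\mu=0$ for its weight $\mu$. Thus $x^\mu\in\mathcal X^*$. Since $x^\mu$ minimizes $p+\mu\psi$, it minimizes $\psi$ over $\mathcal X^*$, and so $x^\mu=x^\circ$. Likewise $y^\mu=y^\circ$. By Theorem 4.1, the outputs converge to $(x^\circ,y^\circ)$. ∎
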